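# Critical delay for single-bump replay of half-ring stimuli without the one-mode approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Hippocampal replay is the fast reactivation of an experienced sequence, forwards or backwards. Reich, Cook, Obermayer and Vilimelis Aceituno model it by waves in a delay-coupled neural field on a ring. After reducing the field to one Fourier mode, they prove linear stability for dimensionless speeds with $c^2\le 1/2$. We replace this sufficient condition by a sharp nonlinear stability criterion for single-bump waves of the unreduced field. Our class of kernels contains the sinusoid and the weights learned from a stimulus that activates one half of the ring. When the delay is at least the firing rate time constant, a wave is exponentially stable below a critical delay, determined by its speed and the kernel, and unstable above it. For the sinusoid, the criterion holds at all delays and has a closed form. For the learned weights, stability at all delays extends strictly beyond $c^2=1/2$. At the default parameters of the model, exactly two single-bump waves are stable, one forward and one reverse.

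## I. Introduction

Hippocampal circuits replay learned sequences in both temporal orders. Reich et al. [1] explain this without symmetric plasticity. In their model, activity on a ring is driven by a delayed copy of itself. It can make extra turns in either direction during one delay, which produces a discrete set of forward and reverse speeds.

The explanation depends on which speeds are stable. Let $\tau_r$ be the firing rate time constant, $\tau_d$ the delay, and $c$ the angular speed multiplied by $\tau_r$. The main analytical result of [1] is linear stability for $c^2\le1/2$, in a reduction to the first Fourier mode. Faster waves are left to simulation. At the default parameters, with the phase correction of [1] set to zero, every wave is faster than this bound. The reduction also discards the higher harmonics of the learned weights, and we will see that arbitrarily small harmonics can invalidate the bound.

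In this study, we analyze single-bump waves of the full field, for a class of kernels that includes the sinusoid and the weights learned from half-ring stimuli. For $\tau_d\ge\tau_r$, we decide nonlinear stability at every speed, except exactly on the stability boundary. The characteristic equation is no longer a quasi-polynomial. The main step is to show, by counting sign changes, that it still has only one relevant Hopf frequency. A second sign argument shows that the sinusoid has the smallest range of delay-independent stability in the class.

## II. Neural Field Model and Learned Weights

### A. Activity during replay

We measure time in units of $\tau_r$ and position by an angle $x\in\mathbb R/2\pi\mathbb Z$. With $D=\tau_d/\tau_r>0$, the replay equation of [1] is

$$\partial_t r(x,t)=-r(x,t)+\sigma\big([w*r](x,t-D)\big),\tag{1}$$

where $\sigma$ is the Heaviside function and the weights $w$ are fixed.

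For a stimulus $u$ of period $T$, put $\beta=2\pi\tau_r/T$. The equilibrium weights of differential Hebbian learning [1, Eq. (5)] have Fourier coefficients

$$\hat w_j\propto -ij\,e^{-ij\beta D}\,\frac{|\widehat{\sigma(u)}_j|^2}{1+\beta^2j^2}.$$

We call $u$ a *half-ring stimulus* if it is positive exactly on an arc of length $\pi$, as a sinusoid is. Then $(1-\beta^2\partial_x^2)w$ is a positive multiple of $\operatorname{sgn}\sin(x-\beta D)$. Up to a positive factor, which does not affect Eq. (1),

$$w(x)=G(x-\theta),\qquad \theta=\frac\pi2+\beta D,\qquad G(y)=1-\frac{\cosh(y/\beta)}{\cosh(\pi/2\beta)}\quad(|y|\le\pi/2),\tag{2}$$

with $G(y+\pi)=-G(y)$.

### B. Admissible kernels

We allow $w(x)=G(x-\theta)$ with any real $\theta$ and any *admissible* $G$, meaning that:

* $G$ is even and $C^1$, and $G(y+\pi)=-G(y)$;
* $G$ is positive and concave on $(-\pi/2,\pi/2)$;
* $h(y)=G(y)/\cos y$ is nondecreasing on $[0,\pi/2)$.

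The learned kernel (2) is admissible for every $\beta>0$. For the last condition, note that $G$ and $\cos$ vanish at $\pi/2$. The ratio of their derivatives is a positive multiple of the increasing function $\sinh(y/\beta)/\sin y$, so the monotone form of l'Hôpital's rule applies.

The kernel $G=\cos$ is also admissible. In that case $w*r$ is a sinusoid and the reduced system of [1] is exact, with a constant phase correction absorbed into $\theta$.

We write $S(y)=\int_0^yG$. This function is odd, satisfies $S(y+\pi)=-S(y)$, and is positive and concave on $(0,\pi)$.

## III. Replay Solutions

The recurrent signal $v=w*r$ always satisfies $v(x+\pi,t)=-v(x,t)$. If $v(\cdot,t-D)$ is positive exactly on the arc $(X-\pi,X)$, then

$$\partial_tv=-v-2S(x-X-\theta).\tag{3}$$

A *replay mode* is a traveling wave of Eq. (1) whose signal $v=V(x-ct)$ has exactly two zeros. We identify modes that differ by a rotation and take $V>0$ on $(-\pi,0)$. The firing rate is recovered from

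$$r(\cdot,t)=\int_0^\infty e^{-s}\sigma\big(v(\cdot,t-D-s)\big)\,ds.\tag{4}$$

For $c>0$, set $\kappa=1/c$, $\ell=\pi\kappa/2$, $\epsilon=e^{-2\ell}$, and

$$E(x)=\int_x^\infty e^{-\kappa y}S(y)\,dy=\frac1{1+\epsilon}\int_x^{x+\pi}e^{-\kappa y}S(y)\,dy.$$

The function $E$ is strictly increasing on $[-\pi,0]$, and $E(-\pi/2)<0<E(0)$. Hence there is a unique *lag* $\phi=\phi(c)\in(0,\pi/2)$ with $E(-\phi)=0$. Since $E(x+\pi)=-\epsilon E(x)$, the zeros of $E$ are $-\phi+\pi\mathbb Z$. Appendix A shows that $\phi$ is continuous and increasing in $c$, with

$$\phi_0:=\arctan c\le\phi<c.\tag{5}$$

Equation (3) becomes $V-cV'=-2S(\xi+cD-\theta)$, where $\xi=x-ct$. Its only periodic solution is $-2\kappa e^{\kappa y}E(y)$, evaluated at $y=\xi+cD-\theta$. This has the required signs if and only if

$$cD+\phi(c)=\theta+2\pi k,\qquad k\in\mathbb Z.\tag{6}$$

In that case $V'(0)=-2\kappa S(\phi)<0$.

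Reflecting the ring gives the same condition for $c<0$, with $\phi(-c)=-\phi(c)$. For $c=0$ we have $V=-2S(\xi-\theta)$, which gives Eq. (6) with $\phi(0)=0$. The left side of Eq. (6) is an increasing bijection of $\mathbb R$. There is therefore exactly one replay mode for each cycle count $k$.

## IV. Replay Stability Analysis

We measure histories of $r$ in $C([-D,0];L^1)$. A mode is *stable* if every sufficiently close history stays close and converges exponentially to a rotation of the mode. It is *unstable* if arbitrarily close histories reach a fixed positive distance from all its rotations.

### A. Characteristic equation

Let $c>0$. A small perturbation $p(\xi,t)$ of $V$ moves the edge $X$ by $p(0,t)/|V'(0)|$, to first order. Integrating the linearization of Eq. (3) from $t=-\infty$ gives

$$p(\xi,t)=\frac1{S(\phi)}\int_0^\infty e^{-\kappa y}G(\xi+y-\phi)\,p(0,t-D-\kappa y)\,dy.\tag{7}$$

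Define

$$K(y)=\frac{e^{-\kappa y}G(y-\phi)}{S(\phi)},\qquad F(z)=\int_0^\infty e^{-zy}K(y)\,dy,\qquad q=\kappa+z.$$

A perturbation with growth rate $\lambda=cz$ must satisfy

$$e^{z\Delta}=F(z),\qquad \Delta=cD.\tag{8}$$

Integration by parts and $E(-\phi)=0$ give $F(0)=1$, so $z=0$ is always a root. For $c=0$, the characteristic equation is $(1+\lambda)e^{\lambda D}=1$.

**Lemma 1** (Appendix B). *A mode is stable if zero is a simple root of its characteristic equation and the only root with nonnegative real part. It is unstable if some root has positive real part.*

The kernel $K$ has total mass one but changes sign, so its variance can be negative. We write

$$m=\int_0^\infty yK\,dy,\qquad \mathcal V=\int_0^\infty(y-m)^2K\,dy,$$

so that $|F(i\nu)|^2=1-\mathcal V\nu^2+O(\nu^4)$. These quantities depend on $G$ and $c$, but not on $D$.

**Lemma 2** (Appendices C and D). *Let $G$ be admissible and $c>0$.*

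*(a) On $\operatorname{Re}z\ge0$, $qF$ is bounded, locally uniformly in $c$, and $|F(z)|<1$ when $\operatorname{Im}z=\pm2$. If $c\le4$, then also $|F(i\nu)|<1$ for all $|\nu|\ge2$.*

*(b) We have $m>0$, and $F(i\nu)\ne1$ for $0<\nu\le2$.*

*(c) If $\mathcal V\ge0$, then $|F(i\nu)|<1$ on $(0,2]$. If $\mathcal V<0$, then $|F(i\nu)|-1$ has exactly one zero $\nu_*$ in $(0,2)$, and its derivative there is negative.*

**Lemma 3** (Appendix E). *If $G$ is admissible and $0<c\le1/\sqrt2$, then $\mathcal V\ge0$. The inequality is strict if $G$ is not a multiple of $\cos$.*

### B. Critical delay

We define

$$D_*(c)=\begin{cases}\infty,&\mathcal V\ge0,\\[1mm] \dfrac{\arg F(i\nu_*)}{c\,\nu_*},&\mathcal V<0,\end{cases}\tag{9}$$

where the argument is taken in $(0,2\pi)$, as Lemma 2(b) permits. We also set $D_*(-c)=D_*(c)$ and $D_*(0)=\infty$.

**Theorem.** *Let $G$ be admissible, and consider a replay mode of Eq. (1) with speed $c$.*

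1. *If $D>D_*(c)$, the mode is unstable.*
2. *If $D<D_*(c)$, the mode is stable, provided that $D\ge1$, or $|c|\le4$, or $G=\cos$.*
3. *We have $D_*(c)=\infty$ for $c^2\le1/2$. If $G$ is not a multiple of $\cos$, this extends to $c^2\le1/2+\delta$ for some $\delta=\delta(G)>0$. If $G=\cos$ and $c^2>1/2$, then*
$$D_*(c)=\frac{2\pi-2\arctan(\Omega/3)}{\Omega},\qquad\Omega=\sqrt{2c^2-1}.\tag{10}$$
4. *For every admissible $G$,*
$$|c|D_*>3\ \text{ if }0<|c|\le\tfrac65,\qquad |c|D_*<2\pi\ \text{ if }|c|\ge2.7,\qquad |c|D_*<4\ \text{ if }|c|\ge4.$$

*Proof.* For $c=0$, we have $|(1+\lambda)e^{\lambda D}|>1$ whenever $\operatorname{Re}\lambda\ge0$ and $\lambda\neq0$. The root zero is simple, so the mode is stable. By reflection we may now assume $c>0$.

For $G=\cos$ we have $\phi=\phi_0$ and

$$F(z)=\frac{\kappa q+1}{q^2+1},\qquad 1-|F(i\nu)|^2=\frac{\nu^2(\nu^2+\kappa^2-2)}{|q^2+1|^2}.\tag{11}$$

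Equation (8) is then the characteristic equation of [1]. If $c^2>1/2$, we get $c\nu_*=\Omega$ and $F(i\nu_*)=(3-i\Omega)/(3+i\Omega)$, which gives Eq. (10). The rest of part 3 follows from Lemma 3 and the continuity of $\mathcal V$ in $c$. Part 4 is derived from Lemmas 2 and 3 in Appendix F.

For parts 1 and 2, we count the zeros of

$$\mathcal E(z)=\frac{1-e^{-z\Delta}F(z)}z\quad\text{in}\quad\Sigma=\{\operatorname{Re}z\ge0,\ |\operatorname{Im}z|\le2\},$$

treating $c>0$ and $\Delta\ge0$ as independent parameters. By Lemma 2(a), these zeros avoid the horizontal sides and are locally uniformly bounded. Also $\mathcal E(0)=\Delta+m>0$.

For $\Delta=0$, Lemma 2(b) excludes zeros on the vertical side. The count is therefore independent of $c$. When $c^2\le1/2$, Lemmas 2 and 3 give $|F|\le1$ on $\partial\Sigma$, and the maximum principle gives $|F|<1$ inside. So the count at $\Delta=0$ is zero for every $c$.

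Now fix $c$ and increase $\Delta$. If $\mathcal V\ge0$, no zero ever reaches $\partial\Sigma$. If $\mathcal V<0$, boundary zeros occur only at $z=\pm i\nu_*$, and exactly when $\Delta=cD_*+2\pi j/\nu_*$ with $j=0,1,\dots$. At $z=i\nu_*$,

$$\operatorname{Im}\frac{F'}F=-\frac d{d\nu}\log|F(i\nu)|>0.$$

The zero is therefore simple, and

$$\operatorname{Re}\Big(\frac{dz}{d\Delta}\Big)^{-1}=\operatorname{Re}\frac{F'/F-\Delta}{i\nu_*}>0.$$

Every crossing moves a conjugate pair into the right half-plane. Thus $\Sigma$ contains no zero for $D<D_*$, and contains a zero with positive real part for $D>D_*$. Lemma 1 gives part 1.

It remains to exclude roots outside $\Sigma$. If $c\le4$ or $G=\cos$, then $|F|<1$ on the boundary of the quadrant $\{\operatorname{Re}z\ge0,\ \operatorname{Im}z\ge2\}$, by Lemma 2(a) and Eq. (11). Since $F\to0$ at infinity, $|F|<1$ throughout this quadrant and its conjugate. Neither contains a root, and Lemma 1 gives stability. Finally, $1\le D<D_*$ forces $c<4$ by part 4. ∎

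For the learned weights (2), $F$ is elementary. The Laplace transform of $G-\beta^2G''=\operatorname{sgn}\cos$ gives

$$(1-\beta^2q^2)S(\phi)F(z)=\frac1q\Big(1-\frac{e^{-q\phi}}{\cosh(\pi q/2)}\Big)-\beta^2\big[qG(\phi)-G'(\phi)\big].$$

Evaluating $D_*$ thus requires solving two scalar equations, for $\phi$ and $\nu_*$, each with a unique root in a known interval.

## V. Robustness

The bound $c^2\le1/2$ can fail in the full field if $h$ is not nondecreasing. Consider

$$G_\eta(y)=\cos y-\eta\cos3y,\qquad h(y)=1+3\eta-4\eta\cos^2y.$$

For small $|\eta|$, this kernel satisfies the first two admissibility conditions, which are all that Eq. (6) and Lemma 1 need. It satisfies the third when $\eta\ge0$.

At $c^2=1/2$, the variance is differentiable in $\eta$ and vanishes at $\eta=0$. By Eqs. (E2) and (E3), it is at least a positive constant times $\eta$ for small $\eta>0$. Hence $\mathcal V<0$ for small $\eta<0$, and this persists at slightly lower speeds.

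Fix such a speed and a frequency $\nu_0$ with $|F(i\nu_0)|>1$. Choose $\nu_\Delta\in2\pi\mathbb Z/\Delta$ with $\nu_\Delta\to\nu_0$ as $\Delta\to\infty$. Under $z=i\nu_\Delta+\zeta/\Delta$, Eq. (8) tends locally uniformly to $e^\zeta=F(i\nu_0)$. Hurwitz's theorem gives a root with positive real part for all large $\Delta$. Choosing $\theta$ by Eq. (6), we obtain unstable modes with $c^2<1/2$ for kernels arbitrarily close to a sinusoid.

## VI. Discussion

### A. Relation to previous work

The model, the learned weights, the reduced characteristic equation and the frequency $\Omega$ are due to Reich et al. [1]. The theorem recovers their bound when $G=\cos$, determines the stability boundary beyond it, and covers the learned weights (2) without a reduction.

Parks and Kilpatrick [2] found quantized speeds in two delay-coupled rings with even kernels. They studied stability through interface equations in which the slope at the edge is held fixed. Omel'chenko and Laing [3] followed traveling waves of a different delayed field by semi-analytical continuation. The general stability criteria of [4, 5] apply to sufficiently large delays, whereas our criterion holds for every $D\ge1$.

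Several of our tools are classical. Edge tracking goes back to Amari [6], and Eq. (8) is an Evans function in the sense of [7]. Sandstede [8] passed from spectral to nonlinear stability for Heaviside fields, and Lemma 1 is a routine result of that kind. The crossing argument follows Cooke and Grossman [9], whose method would suffice for Eq. (10). The sign arguments are forms of variation diminishing [10]. The new ingredients are Lemmas 2 and 3 and the uniform bounds in part 4.

### B. Biophysical relevance

The estimates in [1] place CA3 in the regime $D>1$, which the theorem covers. The default values there are $T=35$ ms, $\tau_r=2$ ms and $\tau_d=5$ ms.

**Corollary.** *At these values, with the learned weights (2), the forward mode $k=0$ and the reverse mode $k=-1$ are stable. All other replay modes are unstable.*

*Proof.* Here $D=5/2$ and $\theta=11\pi/14$. For $k=0,-1$,

$$|\theta+2\pi k|\le\tfrac{17\pi}{14}<3.82<3+\arctan\tfrac65.$$

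Equations (5) and (6) give $|c|<6/5$, so $|c|D<3<|c|D_*$. For all other $k$, we have $|c|D>39\pi/14-\pi/2>7$. Then $|c|>2.7$ and $|c|D>2\pi>|c|D_*$. ∎

For comparison, the condition $c^2\le1/2$ in the reduced model without phase correction requires $|\theta+2\pi k|<2.39$. No $k$ satisfies this.

### C. Limitations

We do not decide stability at $D=D_*$. For nonsinusoidal kernels, we also leave open the case $|c|>4$ with $D<D_*$, which can occur only when $\tau_d<\tau_r$. Stimuli that are not half-ring, waves with several bumps, and the size of the basins of attraction are not treated.

## Appendix A: Bounds on the lag

Throughout the appendices, $\psi=\pi/2-\phi$ and $a=\kappa\phi_0=\arctan(c)/c$. The number $a$ decreases with $c$. Decimal bounds are values of elementary functions, rounded in the safe direction.

We use the following sign rule. If $f\le0$ to the left of $x_0$, $f\ge0$ to its right, and $H$ is nondecreasing, then

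$$\int fH\ge H(x_0)\int f.\tag{A1}$$

As a consequence, let $g$ be concave and positive on $(0,\pi)$ with $g(0)=0$, and let $0<b<\pi$. Then

$$\int_0^be^{t/b}g\,dt>\int_0^\pi e^{-t/b}g\,dt.\tag{A2}$$

To see this, take $H=-g(t)/t$ and $f=t(e^{-t/b}-e^{t/b}\mathbf 1_{t<b})$, and note that $\int_0^\pi f<b^2-b^2=0$.

If $c<\pi/2$, Eq. (A2) with $g=S$ and $b=c$ gives $E(-c)<0$, so $\phi<c$. For larger $c$ this is trivial. Next,

$$E(-\phi_0)=\int_0^{\pi/2}S(x)\Big[\frac{\cosh\kappa(\pi/2-x)}{\cosh\ell}-e^{\kappa x}\mathbf 1_{x<\phi_0}\Big]dx.$$

The bracket changes sign once, from negative to positive. The integral vanishes for $S=\sin$, and $S/\sin$ is nondecreasing because $h$ is. Equation (A1) gives $E(-\phi_0)\ge0$, which completes Eq. (5).

Finally, the partial derivatives of $\int_{-\phi}^{\pi-\phi}e^{-\kappa y}S\,dy$ in $\kappa$ and $\phi$ are $-\int_{-\phi}^{\pi-\phi} ye^{-\kappa y}S\,dy$ and $-(1+\epsilon)e^{\kappa\phi}S(\phi)$. Both are negative, so $\phi$ is $C^1$ and increasing for $c>0$. Continuity at zero follows from $0<\phi<c$.

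## Appendix B: From the spectrum to nonlinear stability

Let $\mathcal Y$ be the space of $C^1$ functions with $v(x+\pi)=-v(x)$. Near the rotations of $V$, the downward zero $X(v)$ is a $C^1$ functional on $\mathcal Y$, by the implicit function theorem. In the co-moving frame, Eq. (3) reads

$$v(\xi,t)=e^{-t}v(\xi+ct,0)-2\int_0^te^{-s}S\big(\xi+cs-\phi-X(v(\cdot,t-s-D))\big)\,ds.$$

Since $S\in C^2$, the time-$D$ map $\mathcal P$ on $C([-D,0];\mathcal Y)$ is $C^1$ near the mode. It commutes with rotations, which are isometries. The rotations of the constant history $V$ form a $C^1$ circle $\Gamma$ of fixed points.

Let $\mathcal A=\mathcal P'(V)$. The first term above contributes an operator of spectral radius at most $e^{-D}$. The second contributes a compact operator, by the Arzelà–Ascoli theorem, because the translates of $G$ form a compact subset of $\mathcal Y$. The spectrum of $\mathcal A$ on or outside the unit circle therefore has a finite-dimensional spectral subspace.

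This subspace is invariant under the linearized flow, so it is spanned by exponential-polynomial solutions with $\operatorname{Re}\lambda\ge0$. These satisfy Eq. (7), or its analogue for $c=0$, and are determined by $p(0,t)$. Hence they correspond exactly to the characteristic roots, with multiplicity, and the eigenvalues are $e^{\lambda D}$.

*Stability.* Under the first hypothesis of Lemma 1, $\mathcal A^j$ converges in norm to a projection $\Pi$ onto the tangent of $\Gamma$. Fix $j$ with $\|\mathcal A^j-\Pi\|<1/4$. Then

$$\mathcal P^j(V+p)=V+\Pi p+(\mathcal A^j-\Pi)p+o(\|p\|),$$

and $V+\Pi p$ is within $o(\|p\|)$ of $\Gamma$. By rotational symmetry, $\mathcal P^j$ at least halves the distance of any nearby point to $\Gamma$. It moves that point by at most a constant times this distance. The iterates thus converge geometrically to a nearby point of $\Gamma$.

The maps $r\mapsto w*r$, from $L^1$ to $\mathcal Y$, and $v\mapsto\sigma(v)$, from a neighborhood of $V$ to $L^1$, are Lipschitz. Equation (1) then transfers the conclusion to $r$.

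*Instability.* Choose $\rho>1$ such that $\mathcal A$ has spectrum outside, but not on, the circle of radius $\rho$. Let $\Pi_u$ and $\Pi_s$ be the outer and inner spectral projections. The remainder $\mathcal R(p)=\mathcal P(V+p)-V-\mathcal Ap$ has arbitrarily small Lipschitz constant near zero. For small nonzero $\zeta$ in the range of $\Pi_u$, the equations

$$p_j=\mathcal A^j\zeta-\sum_{i=j}^{-1}\mathcal A^{j-1-i}\Pi_u\mathcal R(p_i)+\sum_{i<j}\mathcal A^{j-1-i}\Pi_s\mathcal R(p_i),\qquad j\le0,$$

define a contraction on a ball of radius $O(\|\zeta\|)$ in the norm $\sup_j\rho^{-j}\|p_j\|$. Their solution gives a backward orbit $V+p_j$ tending to $V$, with $p_0=\zeta+o(\|\zeta\|)$. The tangent of $\Gamma$ lies in the range of $\Pi_s$, so $V+p_0\notin\Gamma$. Equation (4) turns this orbit into a solution of Eq. (1) that tends to the mode as $t\to-\infty$. Its history at time zero differs from every rotation of the mode. ∎

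## Appendix C: Bounds at high frequency

We prove Lemma 2(a). Integration by parts and the symmetries of $G$ give $qF=A(q)-B(q)$, where

$$A(q)=\frac{G(\phi)+\int_0^\phi e^{-qy}|G'(\phi-y)|\,dy}{S(\phi)},\qquad B(q)=\frac{e^{-q\phi}}{S(\phi)}\int_0^{\pi/2}\frac{\cosh q(\pi/2-x)}{\cosh(\pi q/2)}|G'(x)|\,dx.$$

Put $n=B(\kappa)$. Since $F(0)=1$, we have $A(\kappa)=\kappa+n$. Using $G\ge G(0)\cos$ on $[0,\pi/2]$,

$$e^{\kappa\phi}S(\phi)\,n=G(0)-\kappa\int_0^{\pi/2}\frac{\sinh\kappa(\pi/2-x)}{\cosh\ell}G\,dx\le\frac{G(0)}{1+\kappa^2}.$$

Also $S(\phi)\ge G(0)\sin\phi_0$. Therefore

$$n\le\frac{e^{-a}}{\sqrt{1+\kappa^2}}.\tag{C1}$$

Both $A$ and $B$ are nonincreasing for real $q>0$. Hence, for $\operatorname{Re}q\ge\kappa$,

$$|A(q)|\le\kappa+n,\qquad|B(q)|\le n\,\frac{\cosh(\pi\operatorname{Re}q/2)}{|\cosh(\pi q/2)|}\le n\coth\ell.$$

This bounds $qF$.

Let $s=\cos\phi_0=\kappa\sin\phi_0\le a$. Then $\kappa n+n^2\le(s+1)e^{-s}<1$. On the half-lines $\operatorname{Im}z=\pm2$ we have $|B|\le n$, so

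$$|qF|^2\le(\kappa+2n)^2<\kappa^2+4\le|q|^2.$$

On the imaginary axis, $|B|\le nb$ with $b=\big(1-\sin^2(\pi\nu/2)/\cosh^2\ell\big)^{-1/2}$. Put $R=e^{-a}(1+b)$. If $|F(i\nu)|\ge1$, then $\kappa^2+\nu^2\le(\kappa+n(1+b))^2$, and Eq. (C1) gives

$$\nu^2\le2Rs+R^2(1-s^2)\le1+R^2.\tag{C2}$$

For $c\le4$ we have $e^{-a}<0.718$ and $1/\cosh^2\ell<0.8604$. Suppose that $\nu\ge2$ and $|F(i\nu)|\ge1$, and apply Eq. (C2) three times:

* We always have $b<2.68$, so $\nu<2.83$.
* On $[2,2.83]$ we have $b<2.24$, so $\nu<2.54$.
* On $[2,2.54]$ we have $b<1.40$, so $\nu^2<3.97$.

This contradicts $\nu\ge2$. ∎

## Appendix D: Uniqueness of the Hopf frequency

*Proof of Lemma 2(b).* The function $U(y)=e^{-\kappa\phi}E(y-\phi)$ vanishes at $0$ and $\pi$, increases on $(0,\phi)$, and decreases on $(\phi,\pi)$. Two integrations by parts give

$$1-F(z)=\frac{zq}{S(\phi)(1+e^{-\pi q})}\int_0^\pi e^{-zy}U(y)\,dy.$$

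Dividing by $z$ and letting $z\to0$ shows that $m>0$.

On $[0,\pi]$, $U$ is a positive mixture of indicators of intervals $(y_1,y_2)$ with $0<y_1<\phi<y_2<\pi$. Each has Fourier transform

$$\frac2\nu\sin\frac{\nu(y_2-y_1)}2\;e^{-i\nu(y_1+y_2)/2}.$$

For $0<\nu\le2$ the sine is positive. The midpoints lie in an open interval of length $\pi/2$, so all these transforms lie in one open half-plane. Their mixture is nonzero. ∎

*Proof of Lemma 2(c).* We first show that

$$C(u)=\int_0^{\pi-u}K(y)K(y+u)\,dy$$

is positive on some interval $(0,u_0)$ and nonpositive on $(u_0,\pi)$.

Let $K_\pm$ be the positive and negative parts of $K\mathbf 1_{[0,\pi]}$. Their supports are $[0,y_0]$ and $[y_0,\pi]$, where $y_0=\pi-\psi$. Put $C_+(u)=\int_0^\pi K_+(y-u)K(y)\,dy$. Then

$$C(u)-C_+(u)=\int K_-(y)K_-(y+u)\,dy$$

is nonnegative and vanishes for $u\ge\psi$.

The function $K_+$ is log-concave. For $0<u<y_0$, the ratio $K_+(y-u)/K_+(y_0-u)$ is therefore nonincreasing in $u$ when $y<y_0$ and nondecreasing when $y>y_0$. It follows that $C_+(u)/K_+(y_0-u)$ is nonincreasing. Moreover, $C_+(u)\le0$ for $u\ge y_0$. So it suffices to prove $C_+(\psi)>0$, and we then have $\psi\le u_0\le y_0<\pi$.

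Up to a positive factor, $C_+(\psi)$ is

$$\int_{-\phi}^{\pi/2}e^{-2\kappa(x-\phi)}G(x)G(x+\psi)\,dx\ \ge\ G(\phi)\Big[\int_0^{2\phi}e^{2\kappa t}g\,dt-\int_0^\psi e^{-2\kappa t}g\,dt\Big],$$

where $g(t)=G(\pi/2-t)$ and we have split the integral at $x=\phi$. If $c\ge1$, then $2\phi\ge\pi/2>\psi$ and the bracket is positive. If $c<1$, then $2\phi>c/2$, and the bracket is positive by Eq. (A2) with $b=c/2$. This proves the sign pattern.

Now $(1+\epsilon e^{-i\pi\nu})F(i\nu)=\int_0^\pi e^{-i\nu y}K\,dy$. Using $F(0)=1$, we obtain

$$J(\nu):=|1+\epsilon e^{-i\pi\nu}|^2\big(1-|F(i\nu)|^2\big)=4\int_0^\pi C(u)\sin^2\frac{\nu u}2\,du-4\epsilon\sin^2\frac{\nu\pi}2.$$

The function $t\cot t$ is strictly decreasing on $(0,\pi)$. Hence, for $0<\nu<2$ and $0<u\le\pi$, the $\nu$-derivative of $\sin^2(\nu u/2)/\sin^2(\nu u_0/2)$ has the sign of $u_0-u$. By the sign pattern of $C$,

$$\frac d{d\nu}\,\frac{J(\nu)}{\sin^2(\nu u_0/2)}>0\qquad(0<\nu<2).$$

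This quotient tends to $4(1+\epsilon)^2\mathcal V/u_0^2$ as $\nu\to0$, and it is positive at $\nu=2$ by Lemma 2(a). Both assertions follow. ∎

## Appendix E: Variance at low speeds

We prove Lemma 3, so $\kappa\ge\sqrt2$. With $t_1=\kappa(m-\phi)$, the variance is a positive multiple of

$$I=\int_{-\phi}^\infty(\kappa x-t_1)^2e^{-\kappa x}G(x)\,dx.$$

We bound $I$ below by a linear functional of $G$ whose density changes sign at most once. Put $t_2=t_1+2\ell\epsilon/(1+\epsilon)$ and $\gamma=\ell/\cosh\ell$. Monotonicity in $\kappa$ gives

$$0.870<a<1,\qquad\ell>2.221,\qquad\ell-a>1.35,\qquad t_2-t_1<0.053,\qquad\gamma<\tfrac12.$$

Set $\Lambda=\frac45(a+t_1)^2$ if $t_2\ge-\frac12$, and $\Lambda=0$ otherwise. In the first case, $a+t_1>0.817+t_2>0$.

*The linear functional.* For $\phi_0\le x\le\phi<c$, monotonicity of $h$ gives $G\ge S\cot x\ge S\cot c\ge\frac45\kappa S$. The part of $I$ over $[-\phi,-\phi_0]$ is therefore at least

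$$\Lambda\kappa\int_{\phi_0}^\phi e^{\kappa x}S\,dx=\Lambda\kappa E(-\phi_0)=\Lambda\Big[\int_{-\phi_0}^\infty e^{-\kappa x}G\,dx-e^aS(\phi_0)\Big].$$

Thus

$$I\ge I_0[G]:=\int_{-\phi_0}^\infty\big[(\kappa x-t_1)^2+\Lambda\big]e^{-\kappa x}G\,dx-\Lambda e^aS(\phi_0).\tag{E1}$$

We now keep $t_1$ and $\Lambda$ fixed. In $I_0[\cos]$ the terms in $\Lambda$ cancel. What remains is a positive multiple of the variance for $G=\cos$ plus a square. By Eq. (11), $I_0[\cos]\ge0$.

Summing over half-periods and folding onto $[0,\pi/2]$ gives $(1+\epsilon)I_0[G]=\int_0^{\pi/2}\Psi(\kappa x)G(x)\,dx$, where

$$\Psi(t)=\begin{cases}P(t)+P(-t)-(1+\epsilon)\Lambda e^a,&0<t<a,\\ P(t)-P(2\ell-t),&a<t<\ell,\end{cases}\qquad P(t)=e^{-t}\big[(t-t_2)^2+\Lambda-\gamma^2\big].$$

*The interval $(a,\ell)$.* Put $s=\ell-t$ and $Y=\ell-s\coth s$. We claim that

$$\frac{e^\ell\,\Psi(t)}{2\sinh s}=(Y-t_2)^2+\Lambda-\gamma^2-\frac{s^2}{\sinh^2s}>0.01.\tag{E2}$$

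With $L=\ell-a>1.35$, we have $Y\ge a-L(\coth L-1)>0.675$. If $s\le1$, then also $Y\ge\ell-\coth1>0.9$. The two subtracted terms total less than $1.25$, and less than $0.975$ when $s\ge1$.

If $t_2<-\frac12$, then $(Y-t_2)^2>1.38$. Otherwise,

$$(Y-t_2)^2+\Lambda\ge(Y-t_2)^2+\tfrac45(0.817+t_2)^2\ge\tfrac49(Y+0.817)^2.$$

This always exceeds $0.989$, and it exceeds $1.30$ when $s\le1$. Equation (E2) follows.

*The interval $(0,a)$.* Here

$$\frac{\Psi(t)}{2\cosh t}=Q-\gamma^2+\Lambda-\frac{(1+\epsilon)\Lambda e^a}{2\cosh t},\qquad Q=t^2+2t_2t\tanh t+t_2^2.$$

If $t_2\ge-\frac12$, the right side is strictly increasing in $t$, because $0<(t\tanh t)'<2t$.

If $t_2<-\frac12$, then $\Lambda=0$, and we show that $Q\ge\frac14>\gamma^2$. Write $Q=(t_2+t\tanh t)^2+t^2/\cosh^2t$. When $t\tanh t\le\frac12$, replacing $t_2$ by $-\frac12$ gives $Q\ge t^2-t\tanh t+\frac14\ge\frac14$. Otherwise $1/\sqrt2<t<1$, and then $t/\cosh t>\frac12$.

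*Conclusion.* In both cases there is an $x_0\in[0,\phi_0]$ such that $\Psi(\kappa x)$ is negative to the left of $x_0$ and positive to its right. Subtracting $h(x_0)I_0[\cos]\ge0$ from $I_0[G]$ gives

$$(1+\epsilon)I\ge\int_0^{\pi/2}\Psi(\kappa x)\cos x\,\big[h(x)-h(x_0)\big]\,dx.\tag{E3}$$

The integrand is nonnegative, and it vanishes almost everywhere only if $h$ is constant. ∎

## Appendix F: Explicit bounds on the critical delay

*Speeds $c\le6/5$.* We may assume $\mathcal V<0$. We have $e^{-a}<0.482$ and $\coth\ell<1.158$. Equations (C1) and (C2) give $n<0.371$ and $\nu_*<1.45$.

The function $A$ is the Laplace transform of a positive measure on $[0,\phi]$. Its normalized mean is $\phi-S(\phi)/G(0)\le\phi-\sin\phi<0.268$, and weighting by $e^{-\kappa y}$ can only lower this mean. At $z=i\nu_*$, therefore,

$$\Big|\frac{qF}{A(\kappa)}-1\Big|\le0.268\,\nu_*+\frac{n\coth\ell}{\kappa+n}<0.746<\sin0.85.$$

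Since $0<\arg q<1.05$, the principal argument of $F(i\nu_*)$ lies in $(-1.9,\,0.85)$.

This argument is negative. Let $c_1$ be the largest speed below $c$ with $\mathcal V=0$, which exists by Lemma 3. By Lemma 2(c), $\nu_*$ is continuous on $(c_1,c]$ and tends to zero at $c_1$. Near $c_1$ the argument is $-m\nu_*+o(\nu_*)<0$. It is continuous on $(c_1,c]$ and never vanishes, by Lemma 2(b). Hence $cD_*>(2\pi-1.9)/1.45>3$.

*Speeds $c\ge2.7$.* The function $W=G\cos$ is nonnegative, even, $\pi$-periodic, and nonincreasing on $[0,\pi/2]$. Hence $W(\psi-t)\ge W(\psi+t)$ for $0\le t\le\pi/2$. Taking the real part of $e^{i\phi}F(i)$ and pairing the points $y=\pi/2\mp t$, we get

$$S(\phi)|F(i)|\ge\frac1{1-\epsilon}\int_0^\pi e^{-\kappa y}W(y-\phi)\,dy\ge\frac1{\sinh\ell}\int_0^{\pi/2}W\ge\frac{2S(\pi/2)}{\pi\sinh\ell}.$$

The last step is Chebyshev's integral inequality. Since $\sinh\ell<0.62<2/\pi$, we have $|F(i)|>1$. Lemma 2(c) gives $\mathcal V<0$ and $\nu_*>1$, so $cD_*<2\pi$.

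*Speeds $c\ge4$.* Here $\psi\le\arctan\kappa<\kappa\le1/4$. Summing over half-periods gives $S(\phi)F=L_1+L_2$, where

$$L_1=e^{q\psi}\,\frac{\int_0^{\pi/2}\cosh(qx)G\,dx}{\cosh(\pi q/2)}=\int_0^{\pi/2}\frac{e^{q\psi}\sinh qx}{q\cosh(\pi q/2)}|G'|\,dx,\qquad L_2=-\int_0^\psi e^{qt}G(\phi+t)\,dt.$$

Let $z=i\nu$ with $1.19\le\nu\le\pi/2$. We claim that both terms lie in the open third quadrant. For $L_2$ this follows from $\nu\psi<\pi/2$.

For $L_1$, the argument of $\sinh(qx)/q$ increases with $x$ from zero, since its derivative has the sign of $\nu\sinh2\kappa x-\kappa\sin2\nu x>0$. The argument of the fraction multiplying $|G'|$ thus increases from $\nu\psi-\arg\cosh(\pi q/2)>-\pi$ to

$$-\frac\pi2+\nu\psi+\arctan\frac\kappa\nu-\arctan\frac{|\sin\pi\nu|}{\sinh\pi\kappa}.$$

The two middle terms total at most $\kappa(\nu+1/\nu)<0.56$, and the last arctangent exceeds $0.57$. This proves the claim, and in particular $S(\phi)|F|\ge|L_1|$.

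At $\nu=1.19$ we have $|\cosh(\pi q/2)|^2=\sinh^2\ell+\cos^2(\pi\nu/2)<0.249$. The function $f(x)=\cosh\kappa x\cos\nu x$ is decreasing on $[0,\pi/2]$, and

$$\int_0^{\pi/2}f\ge\frac{1-\cosh\ell\,\big(1-\sin(\pi\nu/2)\big)}\nu>0.8.$$

Chebyshev's inequality gives $\int_0^{\pi/2}fG>\frac12S(\pi/2)$. Hence $|L_1|>S(\pi/2)>S(\phi)$, so $\nu_*>1.19$.

If $\nu_*\ge\pi/2$, then $cD_*<2\pi/\nu_*\le4$. Otherwise $F(i\nu_*)$ lies in the third quadrant, and $cD_*<(3\pi/2)/1.19<4$. ∎
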